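\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Piv}{\mathcal P_{\mathrm{IV}}}
\newcommand{\Pk}{\mathcal P_{\kappa}}
\newcommand{\Ch}{\widehat C_n}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Sw}{\mathcal S}
\newcommand{\pfin}{p_{\mathrm{fin}}}
\newcommand{\One}[1]{\mathbf 1\{#1\}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

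\title{Predicting individual treatment effects with an instrument\\ can require a doubly exponential sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distribution-free prediction of an individual treatment effect, for a binary treatment and a $K$-valued instrument that is independent of the pair of potential outcomes given the covariates. Monotonicity is not assumed. For a missing outcome, Lee, Dobriban and Tchetgen Tchetgen showed that an identification index decides whether finite prediction sets exist, built such sets from policies, and left treatment effects open. We show that their oracle threshold extends, with the index replaced by the smallest compatible share of units whose treatment the instrument can change.

Reaching this threshold from data can be far harder. We construct distributions at which an oracle covers the effect with probability one by an arbitrarily short interval. Yet every valid procedure needs $2^{2^{K-O(\log K)}}$ observations to return a finite set appreciably more often than a rule that ignores the data. This holds with no covariates, a uniformly randomized instrument, and a procedure designed for that one distribution. On the same terms, $O(K)$ observations suffice for a missing outcome. The lower bound is sharp up to the $O(\log K)$ term: under uniform randomization, if the index exceeds the target coverage by a fixed margin, then a valid procedure designed for the distribution succeeds with $2^{2^{K+O(\log K)}}$ observations, for arbitrary covariates and real outcomes.
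\end{abstract}

\section{Introduction}

Suppose that we observe $(X_i,Z_i,A_i,Y_i)$ for $i=1,\ldots,n$, where $X_i$ is a covariate, $Z_i$ is an instrumental variable (IV) with $K$ levels, $A_i$ is a binary treatment, and $Y_i=Y_i(A_i)$ is one of two potential outcomes. The treatment may be confounded in an arbitrary way. For a new unit with covariate $X_{n+1}$, we want a set that contains the individual effect $Y_{n+1}(1)-Y_{n+1}(0)$ with probability at least $1-\alpha$, under every distribution for which the instrument is valid.

For example, $Z$ may be the identity of a randomly assigned judge, $A$ a detention decision, and $Y$ later earnings. There may be dozens of judges. They need not rank defendants in the same order, so the monotonicity condition of \citet{imbens1994} may fail.

\citet{lee2026} treated the corresponding question for one outcome that is missing not at random. Their answer has two parts. First, an oracle that knows the observed distribution can produce sets of finite expected width if an \emph{identification index} $\Gamma_P$ exceeds $1-\alpha$, and cannot if $\Gamma_P<1-\alpha$. Second, the oracle can be replaced by data. A \emph{policy}, which picks an instrument level for each covariate and outcome value, gives a lower bound on $\Gamma_P$ that is an ordinary weighted mean, and the best policy attains $\Gamma_P$. Their discussion names individual treatment effects as a direction for further work.

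In this work, we determine how far these two parts carry over. The first does, with a new index. The second does only at a cost that is doubly exponential in $K$. The reason is that the identification index changes little when the observed distribution changes little, whereas the new index can be extremely unstable. We exhibit a population whose observed distribution proves that it contains no never-takers. After a doubly exponentially small share of never-takers is added, the observed distribution is consistent with almost everyone being a never-taker.

\paragraph{Notation}
Let $[K]=\{1,\ldots,K\}$. For $J\subseteq[K]$, let $J^c$ be its complement and $1_J$ its indicator vector. For $h\in\R^K$, put $h(J)=\sum_{z\in J}h_z$. Lebesgue measure is $\Leb$, and $\delta_v$ is the unit mass at $v$. We call a prediction set \emph{finite} if its Lebesgue measure is finite.

\subsection{Main contributions}

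All results concern a binary treatment and the IV model of Assumption~\ref{asm:iv}, which does not impose monotonicity.

\paragraph{The oracle threshold for treatment effects}
We define a \emph{switching index} $\Xi_P$. An oracle can attain finite expected width if $\Xi_P>1-\alpha$, and cannot if $\Xi_P<1-\alpha$ (Theorem~\ref{thm:oracle}). The index can equal one when the two arms' identification indices, combined by a union bound, give only $1/K$.

\paragraph{A doubly exponential lower bound}
Our main result is a distribution with $\Xi_P=1$ at which any valid procedure needs $2^{2^{K-O(\log K)}}$ observations to return a finite set with a fixed probability $\beta>\alpha$ (Theorems~\ref{thm:unstable} and~\ref{thm:lower}). The procedure may know the instrument propensity and may be designed for this distribution. For $K=59$ and $\alpha=0.1$, there is an example in which $10^{70}$ observations leave the probability of a finite set below $1/4$. A similar bound holds for confidence intervals for the average effect on a bounded outcome (Corollary~\ref{cor:ate}).

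\paragraph{A matching upper bound}
We show that, at each covariate value, the switching index is the largest of finitely many functionals, whose weights are bounded in terms of $K$ alone (Theorem~\ref{thm:formula}). For a known propensity bounded away from zero, this yields a policy-based procedure with finite-sample coverage (Theorem~\ref{thm:upper}). When the instrument is uniform and the policy is supplied in advance, the worst-case sample size $n^*(K)$ over distributions of index one satisfies
\[
\log_2\log_2 n^*(K)=K+O(\log K).
\]
The same quantity for a missing outcome is at most a constant times $K$.

\subsection{Related work}

\citet{lei2021} constructed prediction intervals for individual effects without unmeasured confounding, and \citet{jin2023} allowed confounding of bounded strength. \citet{tao2026} proved impossibility results, stated through infinite expected length, under strong ignorability. \citet{wu2026} used an instrument to predict effects among compliers, with survival outcomes. We target the whole population. The closest work to ours is \citet{lee2026}. From it we take the oracle formulation, the device of moving unobserved mass far away, and the use of policies to bound an index by a weighted mean.

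Linear programming over compliance types goes back to \citet{balke1997}. \citet{richardson2014} gave explicit sharp bounds for a binary outcome and any number of instrument levels. \citet{song2024} characterized the compatible joint laws of categorical potential outcomes, and constructed confidence intervals for their linear functionals. For a binary instrument and general outcomes, \citet{kitagawa2021} showed that joint independence can be more informative than independence in each arm separately, and \citet{huber2017} bounded the share of defiers. Our formula for $K=2$ is a reformulation of such results. Our contribution concerns growing $K$.

It is known that the values of general estimated linear programs can be unstable; see, e.g., \citet{voronin2025}. In the IV model the constraint matrix is known and has only zeros and ones, and we are not aware of an earlier superpolynomial lower bound on its sensitivity. Two results on other models are related in spirit. \citet{deloera2006} encoded arbitrary linear programs in three-way tables. \citet{santos2003} showed that the complexity of certain block-structured systems is bounded independently of the number of blocks, which parallels Theorem~\ref{thm:formula}. Our construction uses the cover-free families of \citet{kautz1964}. It also uses Gray codes to separate consecutive items, an idea found in group testing \citep{colbourn1999}.

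\section{Problem setting}

Fix $K\ge2$ and $\alpha\in(0,1)$. A unit is a vector $(X,Z,S,Y(0),Y(1))$. Here $X$ lies in a standard Borel space, $Z\in[K]$, and the potential outcomes are real. The \emph{compliance type} $S\subseteq[K]$ is the set of instrument levels under which the unit takes the treatment. We observe
\[
O=(X,Z,A,Y),\qquad A=\One{Z\in S},\qquad Y=Y(A),
\]
and the target is $\Delta=Y(1)-Y(0)$.

\begin{assumption}[Instrumental variable]\label{asm:iv}
We have $Z\indep(S,Y(0),Y(1))\mid X$. Moreover, $\kappa_{z,X}=\Prob\{Z=z\mid X\}$ is almost surely positive for each $z$.
\end{assumption}

Including $S$ does not restrict the law of $(X,Z,A,Y(0),Y(1))$ beyond $Z\indep(Y(0),Y(1))\mid X$. Indeed, under the latter condition one can generate $S$ by including each $z$ independently with probability $\Prob\{A=1\mid X,Y(0),Y(1),Z=z\}$.

Let $\Piv$ be the class of laws satisfying Assumption~\ref{asm:iv}, and let $\Pk$ be the subclass with a given propensity $\kappa$. Write $P_O$ for the law of $O$ under $P$. We call $Q\in\Piv$ \emph{compatible} with $P$ if $Q_O=P_O$.

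An algorithm maps $O_1,\ldots,O_n$ and an independent random seed to a set-valued function $\Ch$, in a jointly measurable way. An \emph{oracle} algorithm also receives $P_O$.

\begin{definition}\label{def:valid}
An algorithm is \emph{valid on} $\mathcal P\subseteq\Piv$ if $\Prob_P\{\Delta_{n+1}\in\Ch(X_{n+1})\}\ge1-\alpha$ for every $P\in\mathcal P$, where the $n+1$ units are independent draws from $P$.
\end{definition}

We measure informativeness by the undemanding criterion
\[
\pfin(P)=\Prob_P\{\Leb(\Ch(X_{n+1}))<\infty\}.
\]
The value $\pfin=\alpha$ is available without data, by returning $\varnothing$ with probability $\alpha$ and $\R$ otherwise. Our lower bounds assume only validity on $\Pk$, so they also apply to algorithms valid on $\Piv$.

\section{Possibility of oracle inference for treatment effects}

\subsection{Switching index}

No instrument level reveals $Y(1)$ for a never-taker, who has $S=\varnothing$. Likewise, none reveals $Y(0)$ for an always-taker, who has $S=[K]$. The effects of these units are unrestricted by the data. Let $\Sw$ be the collection of nonempty proper subsets of $[K]$, and call a unit a \emph{switcher} if $S\in\Sw$.

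\begin{definition}[Switching index]
For $P\in\Piv$, let
\[
\Xi_P=\inf\big\{Q\{S\in\Sw\}: Q\text{ is compatible with }P\big\}.
\]
\end{definition}

To compare this with the identification index, consider the measures $\Prob\{A=a,\,Y\in\cdot\mid X=x,Z=z\}$. Let $\nu_x$ be their sum over $a$ and $z$. Let $q_{a,z}(x,y)\in[0,1]$ be jointly measurable versions of their densities with respect to $\nu_x$, and write $q_a=(q_{a,z})_{z\in[K]}$. If $Y(a)$ is regarded as an outcome that is missing when $A\ne a$, its identification index is
\[
\Gamma_P^{(a)}=\E\int\max_z q_{a,z}(X,y)\,\mathrm d\nu_X(y).
\]
Every compatible $Q$ has $Q\{S\neq\varnothing\}\ge\Gamma_P^{(1)}$ and $Q\{S\ne[K]\}\ge\Gamma_P^{(0)}$. Hence
\begin{equation}\label{eq:union}
\Xi_P\ge\Gamma_P^{(0)}+\Gamma_P^{(1)}-1.
\end{equation}

This inequality can be far from equality. Let $X$ be constant, $Y(0)$ uniform on $[K]$, $Y(1)=0$, and $S=\{Y(0)\}$. Then $\Gamma_P^{(0)}=1$ and $\Gamma_P^{(1)}=1/K$, so the right side of~\eqref{eq:union} is $1/K$. The first equality excludes always-takers. Never-takers are also excluded, because the untreated outcome $y$ never occurs under $Z=y$. Thus $\Xi_P=1$.

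\subsection{The oracle threshold}

\begin{theorem}\label{thm:oracle}
\leavevmode
\begin{enumerate}
\item[(i)] Every oracle algorithm valid on $\Pk$ satisfies $\pfin(P)\le\alpha+\Xi_P$ for all $P\in\Pk$. In particular, its expected width is infinite if $\Xi_P<1-\alpha$. If $X$ is constant under $P$, then also $(1-\Xi_P)\,\pfin(P)\le\alpha$.
\item[(ii)] There is an oracle algorithm, valid on $\Piv$, that returns a nonrandom bounded interval at every $P$ with $\Xi_P>1-\alpha$.
\end{enumerate}
\end{theorem}

We do not consider the boundary case $\Xi_P=1-\alpha$. For a binary instrument, the index has a closed form. All proofs are in the appendices.

\begin{proposition}\label{prop:binary}
If $K=2$, then $\Xi_P=\E\max_{a\in\{0,1\}}\int|q_{a,1}(X,y)-q_{a,2}(X,y)|\,\mathrm d\nu_X(y)$.
\end{proposition}

\section{Limits of finite-sample inference}\label{sec:lower}

\subsection{Overview}

We build a population in layers, so that a little spare mass in one layer releases much more in the next. One instrument level treats nobody. This identifies the law of $Y(0)$, and hence also the law of $Y(0)$ among the treated at every other level. What remains unknown is how the values of $Y(0)$ and $Y(1)$ are paired.

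Take $d$ upper groups and one lower group, distinguished by their values of $Y(0)$, and instrument levels indexed by $(i,j)\in[d]^2$. Level $(i,j)$ treats mass one from upper group $i$ and mass one from the lower group. Among the treated, we see mass one at an outcome $e_j$ and mass one at an outcome $c$. Here are two explanations.
\begin{enumerate}
\item Group $i$ supplies $e_j$, and the lower group supplies $c$. Different values of $j$ require different members of group $i$. This uses switcher mass $d^2$ above and $1$ below.
\item Group $i$ supplies $c$, and the lower group supplies $e_j$. This uses switcher mass $d$ above and $d$ below.
\end{enumerate}
Thus spare mass $d-1$ below releases mass $d(d-1)$ above. Stacking $m$ layers multiplies these gains. All layers can share the same $2d^2$ instrument levels, provided that distant layers cannot supply each other's outcomes. We enforce this with only about $\log_2m$ further levels, which gives the second exponential.

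\subsection{Instability of the switching index}

The further levels are described by the following condition.

\begin{definition}\label{def:adm}
A triple of integers $(K,d,m)$ with $d,m\ge2$ is \emph{admissible} if there are nonempty sets $T_1,\ldots,T_{m-1}\subseteq[K-2d^2-2]$ such that, with $T_0=T_m=\varnothing$,
\begin{equation}\label{eq:sep}
T_\ell\subseteq T_{\ell'-1}\cup T_{\ell'}\quad\Longrightarrow\quad \ell'\in\{\ell,\ell+1\}
\qquad\text{for all }\ell\in[m-1],\ \ell'\in[m].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:adm}
For $d\ge2$, the following triples are admissible:
\begin{enumerate}
\item[(i)] $(K,d,K-2d^2-1)$, if $K\ge2d^2+3$;
\item[(ii)] $(59,4,126)$;
\item[(iii)] $(K,d,2^k+1)$, for any integer $k\ge1$ with $K\ge k+32\log_2k+2d^2+50$.
\end{enumerate}
\end{lemma}

Put
\[
\omega_d=\frac{(d-1)^2}{d^2+d+2},\qquad\text{so that}\qquad \omega_d\ge1-\frac3d .
\]

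\begin{theorem}\label{thm:unstable}
Let $(K,d,m)$ be admissible, let $\kappa$ be a positive probability vector on $[K]$, and let $\zeta\in(0,1)$. There are finitely supported $P,Q\in\Pk$, with constant $X$, such that:
\begin{enumerate}
\item[(i)] Under $P$, both potential outcomes lie in $[0,\zeta]$, and $\Xi_P=1$.
\item[(ii)] Under $Q$, we have $Y(0)\in[0,\zeta]$, $Y(1)\in[0,1]$, and $Q\{S=\varnothing,\,Y(1)=1\}\ge\omega_d$. In particular, $\Xi_Q\le1-\omega_d$.
\item[(iii)] $Q_O=(1-\eta)P_O+\eta N_O$, where $0<\eta\le d^{-m}$ and $N\in\Pk$ consists only of never-takers.
\end{enumerate}
\end{theorem}

\subsection{An impossibility result for finite samples}

Under any law compatible with this $P$, almost every unit is a switcher. Each of its potential outcomes is then observed with positive probability, so both lie in $[0,\zeta]$. An oracle can therefore report $[-\zeta,\zeta]$ with coverage one. A procedure that has only a sample must also protect against $Q$.

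\begin{theorem}\label{thm:lower}
Let $P$ be as in Theorem~\ref{thm:unstable}. Every non-oracle algorithm that uses $n$ observations and is valid on $\Pk$ satisfies
\[
\pfin(P)\le\frac{\alpha}{\omega_d}+n\,d^{-m}.
\]
\end{theorem}

The first term tends to the data-free value $\alpha$ as $d$ grows. For fixed $d$, Lemma~\ref{lem:adm}(iii) allows $m=2^{K-O(\log K)}$. For a concrete case, take $(K,d,m)=(59,4,126)$ and $\alpha=0.1$. The bound is then $11/45+n2^{-252}$, which is below $1/4$ for all $n\le10^{70}$.

\begin{remark}
The construction uses $O(dm)$ outcome values. Lemma~\ref{lem:adm}(i) therefore gives an exponential lower bound with only $O(K)$ outcome values, for fixed $d$. Discreteness is not essential. Each value can be replaced by a uniform distribution on its own short interval, since the proof uses only which interval contains an outcome.
\end{remark}

The same pair of distributions limits inference on the average effect.

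\begin{corollary}\label{cor:ate}
Let $P$ be as in Theorem~\ref{thm:unstable}, so that the identified set for $\E\Delta$ lies in $[-\zeta,\zeta]$. Suppose that an interval computed from $n$ observations covers $\E\Delta$ with probability at least $1-\alpha$ under every law in $\Pk$ with outcomes in $[0,1]$. Then, under $P$, its length is at least $\omega_d-2\zeta$ with probability at least $1-2\alpha-nd^{-m}$.
\end{corollary}

\section{Methodology}

We now show that the construction above is nearly the worst possible. The main issue is that the linear program defining $\Xi_P$ grows with the outcome space, whereas we need a bound that depends only on $K$.

\subsection{A finite formula for the index}

A \emph{certificate} is a pair $H=(H_0,H_1)$ of nonempty finite subsets of $\R^K$ such that
\begin{equation}\label{eq:cert}
h^1(S)+h^0(S^c)\le\One{S\in\Sw}\qquad\text{for all }h^0\in H_0,\ h^1\in H_1,\ S\subseteq[K].
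\end{equation}
Its value at $x$ is
\[
V_H(x)=\sum_{a=0}^1\int\max_{h\in H_a}\langle h,q_a(x,y)\rangle\,\mathrm d\nu_x(y).
\]
The identification index has the same form, with only one arm and with the coordinate vectors in place of $H_a$.

\begin{theorem}\label{thm:formula}
Let $L_K=((K+1)!)^{2^{K+1}}$. There is a finite set $\mathcal H_K$ of certificates, depending only on $K$, whose vectors have entries in $[-L_K,L_K]$ and for which
\[
\Xi_P=\E\max_{H\in\mathcal H_K}V_H(X)\qquad\text{for every }P\in\Piv .
\]
\end{theorem}

\subsection{Policy-based inference}

A \emph{policy} is now a measurable choice of a certificate $H(x)\in\mathcal H_K$ and of vectors $h^a(x,y)\in H_a(x)$. Its weight is
\[
W(O)=\frac{h^A_Z(X,Y)}{\kappa_{Z,X}} .
\]
Under any $Q\in\Pk$, averaging over $Z$ and using~\eqref{eq:cert} gives
\[
\E_Q[W\mid X,S,Y(0),Y(1)]=\sum_{z\in S}h_z^1(X,Y(1))+\sum_{z\notin S}h_z^0(X,Y(0))\le\One{S\in\Sw}.
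\]
Since $\E_QW$ depends only on $Q_O$, it follows that
\begin{equation}\label{eq:weak}
\E_QW\le\Xi_Q\qquad\text{for every }Q\in\Pk .
\end{equation}
By Theorem~\ref{thm:formula}, the policy that selects the maximizers at $P$ has $\E_PW=\Xi_P$. We call it \emph{optimal for $P$}.

Given a policy and a margin $\eps\in(0,\alpha]$, let $M=\max_{i\le n}|Y_i|$ and define
\begin{equation}\label{eq:proc}
\Ch(x)=
\begin{cases}
[-2M,2M],&\text{if }\ n^{-1}\sum_{i=1}^nW(O_i)\ge1-\alpha+3\eps/4,\\
\R,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that $\kappa$ is known and $\kappa_{z,x}\ge b>0$ for all $z,x$. Let $\delta\in(0,\alpha]$ and
\[
n\ge\frac{16L_K^2}{b^2\eps^2\delta}.
\]
For every fixed policy, the procedure~\eqref{eq:proc} is valid on $\Pk$. If $P\in\Pk$ satisfies $\Xi_P\ge1-\alpha+\eps$ and the policy is optimal for $P$, then $\pfin(P)\ge1-\delta$.
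\end{theorem}

\subsection{The worst-case sample size}

Fix $\beta\in(\alpha,1)$ and let $\kappa\equiv1/K$. For $P\in\Pk$, let $n(P)$ be the least $n$ for which some non-oracle algorithm, valid on $\Pk$, has $\pfin(P)\ge\beta$. The algorithm may be chosen with $P$ in mind. Thus $n(P)$ measures the cost of calibration and excludes the cost of learning a policy. Set
\[
n^*(K)=\sup\{n(P):P\in\Pk,\ \Xi_P=1\}.
\]

\begin{corollary}\label{cor:rate}
There is a constant $C=C(\alpha,\beta)$ such that, for all sufficiently large $K$,
\[
K-32\log_2K-C\ \le\ \log_2\log_2n^*(K)\ \le\ K+2\log_2K+C .
\]
\end{corollary}

\begin{remark}\label{rmk:missing}
For a missing outcome, define $n^*(K)$ in the same way, with $\Gamma_P$ in place of $\Xi_P$. Then $n^*(K)=O(K)$. This follows from the policy weights of \citet{lee2026}; details follow the proof of Theorem~\ref{thm:upper}.
\end{remark}

\section{Discussion}

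For a missing outcome with a randomized instrument, an index above the target level can be confirmed from a modest sample once a good policy is available. For treatment effects, the index still describes the oracle, but confirming it can take a doubly exponential sample. Up to polynomial factors in $K$, the logarithm of the worst-case sample size is the number $2^K$ of compliance types.

Our lower bound is a worst-case statement. The example has empty cells and cells of very small probability, and we do not claim that it is typical of applications. It shows that any guarantee polynomial in $K$ must either restrict the model or aim below the oracle threshold. Both options exist. If the compliance types are nested given $X$, the share of switchers is the expected range of $\Prob\{A=1\mid X,Z=z\}$ over $z$. Without such an assumption, one can aim at the lower bound~\eqref{eq:union}.

It remains open how much of the gap in~\eqref{eq:union} can be recovered with polynomially many observations. We have also not studied how to learn the policies, or how to shorten the interval in~\eqref{eq:proc}.

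\appendix

\section{Additional details}

\subsection{Compatible laws as decompositions}\label{app:decomp}

A \emph{decomposition} of $P_O$ is a family of nonnegative measurable functions $\rho_{a,J}(x,y)$, indexed by $a\in\{0,1\}$ and nonempty $J\subseteq[K]$, such that almost everywhere
\begin{align}
\sum_{J\ni z}\rho_{a,J}(x,y)&=q_{a,z}(x,y)&&\text{for all }a,z,\label{eq:d1}\\
\int\rho_{1,S}(x,y)\,\mathrm d\nu_x(y)&=\int\rho_{0,S^c}(x,y)\,\mathrm d\nu_x(y)=:w_S(x)&&\text{for all }S\in\Sw.\label{eq:d2}
\end{align}

\begin{lemma}\label{lem:decomp}
The index $\Xi_P$ is the infimum of $\E\sum_{S\in\Sw}w_S(X)$ over all decompositions.
\end{lemma}

\begin{proof}
Given a compatible law, let $\rho_{1,J}$ be the subdensity of $Y(1)$ on $\{S=J\}$, and $\rho_{0,J}$ that of $Y(0)$ on $\{S^c=J\}$, conditionally on $X$. These exist because each of the measures is dominated by an observed one. Assumption~\ref{asm:iv} gives~\eqref{eq:d1}, and both integrals in~\eqref{eq:d2} equal the conditional probability of type $S$.

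Conversely, given a decomposition, also put $w_{[K]}=\int\rho_{1,[K]}\,\mathrm d\nu_x$ and $w_\varnothing=\int\rho_{0,[K]}\,\mathrm d\nu_x$. Integrating~\eqref{eq:d1} for one $z$ and summing over $a$ shows that $\sum_{S\subseteq[K]}w_S=1$. Given $X=x$, draw $S$ from these weights. Then draw $Y(1)$ and $Y(0)$ independently with densities $\rho_{1,S}/w_S$ and $\rho_{0,S^c}/w_S$, setting an outcome to zero if its index set is empty. Finally, draw $Z$ independently from $\kappa_{\cdot,x}$. By~\eqref{eq:d1}, this law is compatible with $P$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:binary}}

Fix a decomposition and a value $x$. Put $s=w_{\{1\}}+w_{\{2\}}$ and $o_a=\min\{\rho_{a,\{1\}},\rho_{a,\{2\}}\}$. Since $q_{a,1}-q_{a,2}=\rho_{a,\{1\}}-\rho_{a,\{2\}}$,
\[
D_a:=\int|q_{a,1}-q_{a,2}|\,\mathrm d\nu_x=s-2\int o_a\,\mathrm d\nu_x .
\]
Thus $s\ge\max_aD_a$. Now scale $o_0$ and $o_1$ down so that both have integral $v=\min_a\int o_a\,\mathrm d\nu_x$. Subtract the scaled $o_a$ from both $\rho_{a,\{1\}}$ and $\rho_{a,\{2\}}$, and add it to $\rho_{a,\{1,2\}}$. This operation is measurable in $x$ and preserves~\eqref{eq:d1} and~\eqref{eq:d2}. It replaces $s$ by $s-2v=\max_aD_a$. Lemma~\ref{lem:decomp} gives the result. \qed

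\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:oracle}}

(i) Let $Q$ be compatible with $P$, and let $U$ be uniform on $[-t,t]$ and independent of everything else. Modify $Q$ by setting $Y(1)=Y(0)+U$ for never-takers and $Y(0)=Y(1)-U$ for always-takers. The new law lies in $\Pk$, and the joint law of $(O,S)$ is unchanged. Write $\Lambda=\Leb(\Ch(X_{n+1}))$. Validity under the new law implies
\[
\alpha\ge\E_Q\Big[\One{S_{n+1}\notin\Sw}\Big(1-\frac{\Lambda}{2t}\Big)_+\Big].
\]
Letting $t\to\infty$ gives $\alpha\ge\Prob_Q\{S_{n+1}\notin\Sw,\ \Lambda<\infty\}$. The right side is at least $\pfin(P)-Q\{S\in\Sw\}$. If $X$ is constant, then $\Lambda$ is independent of $S_{n+1}$, and the right side equals $Q\{S\notin\Sw\}\,\pfin(P)$. Optimizing over $Q$ proves both inequalities.

(ii) Define $\tau(t)=\sum_z\E\,\Prob\{|Y|>t\mid X,Z=z\}$. This depends only on $P_O$ and tends to zero as $t\to\infty$. Each potential outcome of a switcher is the observed outcome under some instrument level. Hence every compatible $Q$ satisfies
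\[
Q\{S\in\Sw,\ \max_a|Y(a)|>t\}\le\tau(t),\qquad\text{and so}\qquad Q\{|\Delta|\le2t\}\ge\Xi_P-\tau(t).
\]
If $\Xi_P>1-\alpha$, the oracle returns $[-2t,2t]$ for the least positive integer $t$ with $\Xi_P-\tau(t)\ge1-\alpha$. Otherwise it returns $\R$. \qed

\subsection{Proof of Lemma~\ref{lem:adm}}

(i) Take $T_\ell=\{\ell\}$.

(ii) Here $K-2d^2-2=25$. Identify $[25]$ with $\mathbb F_5^2$, and take the graphs of the $125$ polynomials of degree at most two. Each graph has five points, and two distinct graphs share at most two. Thus no graph lies in the union of two others.

(iii) Let $r=\lceil\log_2(2k^2+1)\rceil$, so that $r\le2\log_2k+3$. At most $2^r16^{r/2}=8^r$ words in $[16]^r$ agree with a given word in $r/2$ or more positions. Greedy selection therefore gives at least $2^r$ words, any two of which agree in fewer than $r/2$ positions. Their graphs provide sets $D_0,\ldots,D_{2k^2}\subseteq[r]\times[16]$, none contained in the union of two others.

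Let $g_1,\ldots,g_{2^k}$ be a Gray code, that is, a list of all subsets of $[k]$ in which consecutive sets differ in one element. Put $\sigma(g)=\sum_{i\in g}(k+i)\in\{0,\ldots,2k^2\}$, and define the disjoint union
\[
T_\ell=g_\ell\sqcup D_{\sigma(g_\ell)} .
\]
The ground set has $k+16r\le k+32\log_2k+48\le K-2d^2-2$ elements.

Suppose that $T_\ell\subseteq T_{\ell'-1}\cup T_{\ell'}$. Write $g\subseteq g'$ for the two sets $g_{\ell'-1},g_{\ell'}$, ordered by inclusion. If $\ell'\in\{1,m\}$, only one of them exists, and we let $g=g'$ be that one. The first component of $T_\ell$ gives $g_\ell\subseteq g'$. The second gives $\sigma(g_\ell)\in\{\sigma(g),\sigma(g')\}$. Therefore
\[
\sigma(g'\setminus g_\ell)\in\{0,\ \sigma(g'\setminus g)\},\qquad\text{where }|g'\setminus g|\le1 .
\]
Now $\sigma$ vanishes only on $\varnothing$, takes distinct values in $(k,2k]$ on singletons, and exceeds $2k$ on larger sets. Hence $g_\ell\in\{g,g'\}$, which proves~\eqref{eq:sep}. \qed

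\subsection{Proof of Theorem~\ref{thm:unstable}}

We define two finite measures $\mu$ and $\mu'$ for $(S,Y(0),Y(1))$. The laws $P$ and $Q$ are their normalizations, with an independent $Z\sim\kappa$. We call a value of $Y(0)$ a \emph{row}, a value of $Y(1)$ a \emph{column}, and a pair of values a \emph{cell}.

\paragraph{Step 1: The two populations.}
Put $u_\ell=d^\ell$. Layer $0$ has a single main row $r_0$. Each layer $\ell\in[m]$ has
\begin{itemize}
\item main rows $r_{\ell,1},\ldots,r_{\ell,d}$;
\item mirror rows $\bar r_{\ell,1},\ldots,\bar r_{\ell,d}$, if $\ell<m$;
\item columns $c_\ell$ and $e_{\ell,1},\ldots,e_{\ell,d}$.
\end{itemize}
All these symbols are distinct points of $[0,\zeta]$. There is one more column, the point $1$. Define measures on columns by
\begin{align*}
F_\ell&=u_\ell\Big(\sum_{j=1}^d\delta_{e_{\ell,j}}+\delta_{c_{\ell+1}}\Big),&
G_\ell&=u_\ell\Big(\delta_{c_\ell}+\sum_{j=1}^d\delta_{e_{\ell+1,j}}\Big)&&(\ell<m),\\
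F_m&=u_m\sum_{j=1}^d\delta_{e_{m,j}},&
G_m&=u_m\big(\delta_{c_m}+(d-1)\delta_1\big).
\end{align*}
Both $F_\ell$ and $G_\ell$ have mass $(d+1)u_\ell$ if $\ell<m$, and mass $du_m$ if $\ell=m$. The rows are filled as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Row & Under $\mu$ & Under $\mu'$\\
\midrule
$r_0$ & $u_1\delta_{c_1}$ & $u_1\delta_{c_1}+u_1\sum_j\delta_{e_{1,j}}$\\
$r_{\ell,i}$ & $F_\ell$ & $G_\ell$\\
$\bar r_{\ell,i}$ & $G_\ell$ & $F_\ell$\\
\bottomrule
\end{tabular}
\end{center}
The row totals agree, except that $r_0$ has extra mass $du_1=d^2$ under $\mu'$.

\paragraph{Step 2: The instrument.}
We specify $S$ by listing the cells treated at each level. There are $2+(K-2d^2-2)+2d^2=K$ levels.
\begin{itemize}
\item The level \textsf{off} treats nobody.
\item The level \textsf{start} treats only the cell $(r_0,c_1)$.
\item A \emph{tag} $t\in[K-2d^2-2]$ treats all cells in the main and mirror rows of each layer $\ell$ with $t\in T_\ell$.
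\item A level $(p,i,j)\in\{0,1\}\times[d]^2$ treats the following cells, for every $\ell\in[m]$ with $\ell\equiv p\pmod 2$. Under $\mu$, it treats $(r_{\ell,i},e_{\ell,j})$, and $(r,c_\ell)$ for each main row $r$ of layer $\ell-1$. Under $\mu'$, it treats $(r_{\ell,i},c_\ell)$, and $(r,e_{\ell,j})$ for each main row $r$ of layer $\ell-1$.
\end{itemize}

\paragraph{Step 3: The observed laws.}
At each level, the treated mass has the same row totals and the same column totals under $\mu$ and $\mu'$. This is immediate for \textsf{off} and \textsf{start}. At a tag, each treated layer is treated in full, and contributes the column measure $d(F_\ell+G_\ell)$ in both populations. At $(p,i,j)$, we use $du_{\ell-1}=u_\ell$ to see that, in both populations and for each $\ell\equiv p$:
\begin{enumerate}
\item[(a)] row $r_{\ell,i}$ has treated mass $u_\ell$;
\item[(b)] the main rows of layer $\ell-1$ have total treated mass $u_\ell$, divided equally among them;
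\item[(c)] the columns $c_\ell$ and $e_{\ell,j}$ each have treated mass $u_\ell$.
\end{enumerate}
No other row or column has treated mass at this level.

At any level, the observed measure of $(A,Y)$ is determined by the treated mass in each column and the untreated mass in each row. So the observed measure under $\mu'$ is that under $\mu$, plus mass $d^2$ at $(A,Y)=(0,r_0)$. Write $|\mu'|$ for the total mass of $\mu'$. The top layer alone has mass $d^{m+2}$, and so (iii) holds with $\eta=d^2/|\mu'|\le d^{-m}$.

Moreover,
\[
|\mu'|=d(d+1)+2d(d+1)\frac{d^m-d}{d-1}+d^{m+2}\le d^{m+1}\,\frac{d^2+d+2}{d-1}.
\]
The cells $(r_{m,i},1)$ are never treated, and their total mass under $\mu'$ is $(d-1)d^{m+1}$. Their share is at least $\omega_d$, which proves (ii).

\paragraph{Step 4: Constraints on a law compatible with $P$.}
Take any law compatible with $P$, and rescale it to have the same total mass as $\mu$. Statements about its units are meant almost everywhere. We say that a unit is treated at $z$ if $z\in S$, and that a column \emph{appears} at $z$ if it has positive treated mass there. Since $Z$ is independent of $(S,Y(0),Y(1))$, the treated column masses are those of $\mu$. In particular, a unit treated at $z$ lies in a column that appears at $z$.

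The level \textsf{off} shows that there are no always-takers, and that the row totals are those of $\mu$. Subtracting the observed untreated masses shows that the treated row masses are also those of $\mu$, at every level. Thus (a)--(c) hold for this law.

Row $r_0$ is fully treated at \textsf{start}. Each row of a layer $\ell\in[m-1]$ is fully treated at every tag in the nonempty set $T_\ell$. Never-takers can therefore occur only in layer $m$.

Column $c_{\ell'}$ appears at a tag $t$ exactly when $t\in T_{\ell'-1}\cup T_{\ell'}$. So~\eqref{eq:sep} gives
\begin{equation}\label{eq:local}
\text{a unit in a row of layer $\ell\in[m-1]$ can have $Y(1)=c_{\ell'}$ only if $\ell'\in\{\ell,\ell+1\}$.}
\end{equation}

\paragraph{Step 5: Induction over the layers.}
For $\ell\in[m]$, consider two statements.
\begin{enumerate}
\item[$(\mathrm I_\ell)$] At every level $(p,i,j)$ with $p\equiv\ell$, all treated units in the main rows of layer $\ell-1$ have $Y(1)=c_\ell$.
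\item[$(\mathrm{II}_\ell)$] Each row $r_{\ell,i}$ contains switchers of total mass at least $du_\ell$ whose columns belong to layers with the same parity as $\ell$.
\end{enumerate}
Statement $(\mathrm I_1)$ holds because all of $r_0$ is treated at \textsf{start}, where only $c_1$ appears.

\emph{$(\mathrm I_1),\ldots,(\mathrm I_\ell)$ imply $(\mathrm{II}_\ell)$.} Fix $i$ and $j$, and consider the level $(p,i,j)$ with $p\equiv\ell$. Let $\ell'\in[\ell]$ have parity $p$. By $(\mathrm I_{\ell'})$, (b) and (c), the treated mass in column $c_{\ell'}$ comes entirely from layer $\ell'-1$. Thus no treated unit of row $r_{\ell,i}$ lies in such a column. A column $c_{\ell'}$ with $\ell'>\ell$ and parity $p$ exists only if $\ell<m$, and is then excluded by~\eqref{eq:local}.

Consequently, the treated units of row $r_{\ell,i}$ have their columns in
\[
E_j=\{e_{\ell',j}:\ell'\equiv p\}.
\]
By (a), they have mass $u_\ell$. The sets $E_1,\ldots,E_d$ are disjoint, so varying $j$ gives $d$ disjoint groups of switchers, each of mass $u_\ell$. This is $(\mathrm{II}_\ell)$.

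\emph{For $\ell<m$, $(\mathrm{II}_\ell)$ implies $(\mathrm I_{\ell+1})$.} Let $U$ be the set of units in row $r_{\ell,i}$ whose columns belong to layers with the parity of $\ell+1$. The row has mass $(d+1)u_\ell$, so $U$ has mass at most $u_\ell$. Consider any level $(p',i',j)$ with $p'\equiv\ell+1$. By (b), the row has treated mass $u_{\ell+1}/d=u_\ell$ there, and by (c) all of this mass lies in $U$. Hence the treated part of the row is exactly $U$, at every such level.

In particular, the column of a unit in $U$ appears both when $j=1$ and when $j=2$. It must be some $c_{\ell'}$ with $\ell'\equiv\ell+1$, and~\eqref{eq:local} forces $\ell'=\ell+1$. Since $i$ was arbitrary, this is $(\mathrm I_{\ell+1})$.

By induction, $(\mathrm{II}_m)$ holds. Each row of layer $m$ has total mass $du_m$, so it consists entirely of switchers. With Step 4, this shows that every compatible law has only switchers. Hence $\Xi_P=1$, which proves (i). \qed

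\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:ate}}

By Theorem~\ref{thm:unstable}(iii), the laws of $n$ observations under $P$ and $Q$ are within total variation distance $nd^{-m}$. Theorem~\ref{thm:oracle}(i), applied at $Q$, gives $\pfin(Q)\le\alpha/\omega_d$. For a non-oracle algorithm, it follows that $\pfin(P)\le\alpha/\omega_d+nd^{-m}$.

For the corollary, note that $\E_P\Delta\le\zeta$ and $\E_Q\Delta\ge\omega_d-\zeta$. Under $P$, the interval contains $\E_P\Delta$ with probability at least $1-\alpha$, and contains $\E_Q\Delta$ with probability at least $1-\alpha-nd^{-m}$. A union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:formula}}

We use linear programming duality and the following standard fact \citep[Chapter~8]{schrijver1986}. If a linear function has a finite maximum on a nonempty polyhedron $\{\varphi:\mathsf A\varphi\le\mathsf b\}$, then the maximum is attained throughout some minimal face. Such a face has the form $\{\varphi:\mathsf A'\varphi=\mathsf b'\}$ for a subsystem of the constraints. By Cramer's rule, some maximizer therefore has all its nonzero coordinates equal, up to sign, to ratios of subdeterminants of $(\mathsf A\mid\mathsf b)$. Their order is at most the number of variables.

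\paragraph{Step 1: Finitely many outcomes and no covariates.}
Use counting measure for the densities. The minimization in Lemma~\ref{lem:decomp} is then a feasible, bounded linear program in the nonnegative variables $\rho_{a,J}(y)$ and $w_S$. Its dual has variables $h^a(y)\in\R^K$ and $\varphi_a(J)\in\R$ for $J\in\Sw$. With the convention $\varphi_a([K])=0$, the dual maximizes $\sum_{a,y}\langle h^a(y),q_a(y)\rangle$ subject to
\begin{equation}\label{eq:dual}
\langle1_J,h^a(y)\rangle\le\varphi_a(J)\quad(J\ne\varnothing),\qquad\qquad \varphi_1(S)+\varphi_0(S^c)\le1\quad(S\in\Sw).
\end{equation}
For any feasible point, the ranges of $h^0$ and $h^1$ satisfy~\eqref{eq:cert}, and so form a certificate.

Take an optimal point and hold $\varphi$ fixed. Each $h^a(y)$ then maximizes a linear function on the polyhedron defined by the first group of constraints in~\eqref{eq:dual}. This polyhedron contains no line, because of the constraints for singletons. We may therefore take $h^a(y)$ to be a vertex:
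\begin{equation}\label{eq:vertex}
h^a(y)=B^{-1}\big(\varphi_a(J_1),\ldots,\varphi_a(J_K)\big)^\top,
\end{equation}
where $B=B_{a,y}$ is an invertible matrix with rows $1_{J_1},\ldots,1_{J_K}$.

Now hold all the matrices $B_{a,y}$ fixed, and substitute~\eqref{eq:vertex} into the dual. This gives a linear program in $\varphi$ alone. It has $2^{K+1}-4$ variables, however many outcomes there are. Its value is still the dual value, since it is a restriction of the dual that contains an optimal point.

Multiply each constraint of the first group by the corresponding $|\det B|$. By Cramer's rule, the entries of $|\det B|\,1_J^\top B^{-1}$ are, up to sign, determinants of $K\times K$ zero-one matrices. They are thus integers of absolute value at most $K!$. Each row of the augmented constraint matrix is now an integer vector of $\ell_1$-norm at most $K\cdot K!+K!=(K+1)!$. This includes the rows of the second group, whose norm is $3$.

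A determinant is bounded by the product of the $\ell_1$-norms of its rows. Hence there is an optimal $\varphi$ whose coordinates are ratios of integers of absolute value at most $((K+1)!)^{2^{K+1}-4}$. The entries of $B^{-1}$ are at most $(K-1)!$ in absolute value, so the vectors~\eqref{eq:vertex} have entries in $[-L_K,L_K]$.

There are finitely many such $\varphi$ and $B$. The vectors~\eqref{eq:vertex} therefore lie in a finite subset of $[-L_K,L_K]^K$ that depends only on $K$. Let $\mathcal H_K$ consist of all certificates formed from this set. We have shown that the value of the linear program is at most $\max_{H\in\mathcal H_K}V_H$.

\paragraph{Step 2: General outcomes and covariates.}
Write $V(x)=\max_{H\in\mathcal H_K}V_H(x)$. The policy that selects the maximizers, with ties broken in a fixed order, is measurable and has $\E_PW=\E V(X)$. The derivation of~\eqref{eq:weak} used only~\eqref{eq:cert}, so $\E V(X)\le\Xi_P$.

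For the reverse inequality, let $\Pi_1,\Pi_2,\ldots$ be successively finer finite partitions of $\R$ that generate the Borel sets. For each $j$ and almost every $x$, apply Step 1 to the conditional law given $X=x$, with each outcome replaced by its cell in $\Pi_j$. An optimal primal solution can be chosen measurably in $x$, by taking the first optimal basic solution in a fixed ordering of the bases. Merging outcomes cannot increase $V_H$, because a maximum of integrals is at most the integral of the maximum. So this solution has cost at most $V(x)$.

Divide each of its masses by the $\nu_x$-measure of the corresponding cell, with $0/0=0$. This gives functions $\rho^{(j)}_{a,J}(x,y)\in[0,1]$ that satisfy~\eqref{eq:d2} and have expected cost at most $\E V(X)$. Let $\nu$ be the probability measure $K^{-1}P_X(\mathrm dx)\nu_x(\mathrm dy)$. Then $\sum_{J\ni z}\rho^{(j)}_{a,J}$ is the $\nu$-conditional expectation of $q_{a,z}$ given $x$ and the cell of $y$. By martingale convergence, it tends to $q_{a,z}$ in $L^2(\nu)$.

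Pass to a subsequence along which every $\rho^{(j)}_{a,J}$ converges weakly in $L^2(\nu)$. The limits are nonnegative and satisfy~\eqref{eq:d1}. Testing against bounded functions of $x$ shows that they satisfy~\eqref{eq:d2}. Testing against constants shows that their expected cost is at most $\E V(X)$. Lemma~\ref{lem:decomp} now gives $\Xi_P\le\E V(X)$. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Remark~\ref{rmk:missing}}

Let $\overline W=n^{-1}\sum_iW(O_i)$. Since $|W|\le L_K/b$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Prob_Q\{|\overline W-\E_QW|\ge\eps/4\}\le\delta\qquad\text{for every }Q\in\Pk .
\end{equation}
If the policy is optimal for $P$, then $\E_PW\ge1-\alpha+\eps$, and so $\pfin(P)\ge1-\delta$.

For validity, fix any policy and any $Q\in\Pk$. Suppose first that $\Xi_Q<1-\alpha+\eps/2$. By~\eqref{eq:weak} and~\eqref{eq:cheb}, the procedure returns $\R$ with probability at least $1-\delta\ge1-\alpha$.

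Suppose next that $\Xi_Q\ge1-\alpha+\eps/2$. If the test unit is a switcher with $\max_a|Y_{n+1}(a)|>M$, then its instrument reveals an outcome exceeding $M$ in absolute value with conditional probability at least $b$. By exchangeability,
\[
b\,\Prob_Q\{S_{n+1}\in\Sw,\ \max_a|Y_{n+1}(a)|>M\}\le\Prob_Q\{|Y_{n+1}|>M\}\le\frac1{n+1}.
\]
The miscoverage is therefore at most
\[
\Prob_Q\{|\Delta_{n+1}|>2M\}\le1-\Xi_Q+\frac1{b(n+1)}\le\alpha,
\]
where the last step uses $n\ge2/(b\eps)$. This proves the theorem.

For Remark~\ref{rmk:missing}, let $R$ be the response indicator and assume $Z\indep Y\mid X$. For a policy $\pi(x,y)\in[K]$, use $W=R\,\One{Z=\pi(X,Y)}/\kappa_{Z,X}$. Then $\E_Q[W\mid X,Y]\le1$, and hence $\E_QW^2\le1/b$. Also $\E_QW\le\Gamma_Q$, with equality for a policy optimal for $Q$.

Run~\eqref{eq:proc} with the interval $[-M,M]$, where $M=\max_i|R_iY_i|$. Let $W^*$ be the weight of the test point under a policy optimal for $Q$. Then
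\[
\Prob_Q\{|Y_{n+1}|\le M\}\ge\E_Q\big[W^*\One{|Y_{n+1}|\le M}\big]\ge\Gamma_Q-\frac1{b(n+1)}.
\]
The argument above now applies once $n\ge16/(b\eps^2\delta)$. Taking $b=1/K$, $\eps=\alpha$ and $\delta=\min\{\alpha,1-\beta\}$ gives $n=O(K)$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

For the upper bound, apply Theorem~\ref{thm:upper} with $b=1/K$, $\eps=\alpha$ and $\delta=\min\{\alpha,1-\beta\}$. Since $(K+1)!\le2^{K^2}$, we obtain
\[
\log_2n^*(K)\le2^{K+2}K^2+2\log_2K+O(1).
\]

For the lower bound, fix $d\ge2$ with $\alpha/\omega_d<\beta$, and put $k=\lfloor K-32\log_2K-2d^2-50\rfloor$. For large $K$, the triple $(K,d,2^k+1)$ is admissible by Lemma~\ref{lem:adm}(iii). Theorem~\ref{thm:lower} then gives
\[
n^*(K)\ge(\beta-\alpha/\omega_d)\,2^{2^k}.
\]
Taking logarithms in the two displays completes the proof. \qed

\end{document}
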